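# Retrieval dynamics of attractor neural networks on scale-free graphs at high temperature: a threshold at γ = 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Glauber dynamics of Hopfield networks with any fixed number of Hebbian patterns on random multigraphs with degree distribution $P(k)\sim k^{-\gamma}$, for $2<\gamma<3$ and $\gamma\ne5/2$, in the limit $N\to\infty$ followed by $T\to\infty$. Replica theory predicts retrieval throughout this regime. We compute the overlap of the highly connected neurons rigorously, as a function of degree and time, and find two kinds of behaviour. For $\gamma<5/2$, a cue of the order of the equilibrium overlap leads to retrieval in a time of order one. For $\gamma>5/2$, even after a stronger cue of order $1/T$, the hubs freeze with a finite fraction of errors and then thaw in order of increasing degree. Retrieval now requires $\log t$ to be of order $T^{(2\gamma-5)/(3-\gamma)}$. The limiting retrieval curve approaches the replica value as $(\log t)^{-(\gamma-2)}$.

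## 1. Introduction

A recurrent neural network serves as an associative memory if its own dynamics turns a partial cue into a stored pattern. Since Hopfield [1], this has mostly been studied indirectly, by finding the equilibrium states and regarding them as attractors. The equilibrium theory began with fully connected networks [2] and later reached finite connectivity [3], while simulations turned to graphs with broad degree distributions [4].

Pérez Castillo *et al* [5] gave the replica-symmetric (RS) solution for arbitrary degree distributions; see also [6]. For $P(k)\sim k^{-\gamma}$ with $\gamma\le3$ they predicted retrieval at every temperature, as in the ferromagnet [7], whose equilibrium is understood rigorously [8]. They noticed long equilibration times in their simulations, and they left open whether the enlarged retrieval region is of use in an associative memory. Existing dynamical results concern other regimes, such as finitely many steps of parallel dynamics [9] or noiseless dynamics at diverging connectivity [10].

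There are reasons to expect the dynamics to behave unusually. Vertices of high degree slow down Glauber dynamics [11], and they sustain the contact process at any infection rate [12]. In epidemic models, $\gamma=5/2$ separates activity carried by single hubs from activity carried by a core of hubs [13, 14]. The same exponent appears in a mean-field analysis of majority dynamics, where it separates bounded from logarithmic relaxation times [15].

Our aim is to determine whether, and when, the high-temperature retrieval state of [5] is reached. We treat the frustrated network at finite mean connectivity, with no replica ansatz or closure assumption. In the limit $N\to\infty$ followed by $T\to\infty$, and for the weak cues specified below, we obtain the retrieval curve of the hubs on both sides of $\gamma=5/2$. In both cases it ends at the RS prediction. The time needed is of order one below $5/2$ and exponential in a power of $T$ above it.

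## 2. Model definitions

Degrees $k_1,\dots,k_N\ge1$ are drawn independently from a distribution with $k^{\gamma}P(k)\to A>0$, where $2<\gamma<3$. We add one to $k_N$ if this is needed to make $L=\sum_ik_i$ even. The $L$ half-edges are paired uniformly at random. Let $c_{ij}$ be the number of edges between $i\ne j$, and let $c_{ii}=0$.

The pattern vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$ are independent and uniform, with $p\ge1$ fixed. The bonds, local fields and Gibbs measure are
$$
J_{ij}=c_{ij}\,\xi_i\cdot\xi_j,\qquad H_i=\sum_jJ_{ij}\sigma_j,\qquad \pi(\sigma)\propto e^{\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j}.
$$
We have absorbed the factor $1/\langle k\rangle$ of [5] into $\beta=1/T$.

Each neuron carries a Poisson clock of rate one. When the clock rings, $\sigma_i\in\{\pm1\}$ is redrawn with mean $\tanh\beta H_i$. The initial spins are independent with means $\varepsilon\xi_i^1$, and we call $\varepsilon\ge0$ the strength of the cue.

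Put $a=A/\langle k\rangle$ and
$$
K=(T/a)^{1/(3-\gamma)},\quad M=\frac1{\beta K}=aK^{2-\gamma},\quad n=\frac{LM}K=\beta LM^2,\quad x_i=\frac{k_i}K .
$$
Here $K$ is the degree of the neurons that carry the memory, $n$ is the order of their number, and $M$ is the order of the degree-weighted overlap. For an interval $I$ define
$$
U_I(\sigma)=\frac1n\sum_{i:\,x_i\in I}x_i\xi_i\sigma_i,\qquad
F_I(u)=\int_I x^{1-\gamma}\,\mathbb E_\xi\big[\xi\tanh(x\,\xi\cdot u)\big]\,dx .
$$

All limits are taken first as $N\to\infty$ and then as $\beta\to0$. They hold in probability over the disorder (graph and patterns), the cue and the dynamics. The notations $o(\cdot)$ and 'whp' (with high probability) refer to this double limit. Constants $C,c>0$ do not depend on $N$ or $\beta$.

We say that the network has *profile* $m$ at time $t$ if, for every compact interval $I\subset(0,\infty)$,
$$
U_I(\sigma(t))\to e_1\int_Ix^{1-\gamma}m(x)\,dx,\qquad e_1=(1,0,\dots,0).
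$$
Neurons of degree $xK$ then have overlap $m(x)$ with the cued pattern and zero overlap with the others.

Formally, at small $\beta$ the messages in the RS equations of [5] are linear in the bonds, and the sum of $xK$ messages is self-averaging. Those equations then give
$$
m_{\rm RS}(x)=\tanh(xv_*),\qquad v_*^{\,3-\gamma}=C_\gamma=\int_0^\infty x^{1-\gamma}\tanh x\,dx .
$$
We use this only for comparison.

## 3. Retrieval curves and time scales

A hub of degree $k$ polarizes its neighbours. They return a field of about $\beta pk$, which favours the hub's present state whether it is right or wrong. The field due to the memory is of order $kM$. The ratio of the two is of order $\beta^2K$, which tends to zero for $\gamma<5/2$ and to infinity for $\gamma>5/2$.

**Theorem 1 (fast retrieval).** *Let $2<\gamma<5/2$ and $\varepsilon=v_0M$, with $v_0>0$ fixed. At each fixed time $t$ the network has profile*
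$$
m(x)=\int_0^te^{-(t-t')}\tanh\big(xv(t')\big)\,dt',\qquad
v(t)^{3-\gamma}=C_\gamma+(v_0^{3-\gamma}-C_\gamma)e^{-(3-\gamma)t}.
$$

**Theorem 2 (slow retrieval).** *Let $5/2<\gamma<3$ and $\varepsilon/(\beta p)\to\lambda\in(0,\infty)$. Put*
$$
\chi=\frac\lambda{1+\lambda},\qquad \Theta=\frac{p\beta^2K}2=\frac p2\,a^{-1/(3-\gamma)}\,T^{(2\gamma-5)/(3-\gamma)} .
$$
*For each fixed $s>0$, at time $t=e^{s\Theta}$ the network has profile*
$$
m(x)=\begin{cases}\tanh(xv_s),&x<s,\\ \chi,&x>s,\end{cases}
$$
*where $v_s$ is the unique positive solution of*
$$
v=\int_0^sx^{1-\gamma}\tanh(xv)\,dx+\chi\,\frac{s^{2-\gamma}}{\gamma-2}.\tag{1}
$$
*If $\lambda=0$, the same holds with $v_s=\chi=0$ for $s<s_c=(3-\gamma)^{1/(3-\gamma)}$.*

The right-hand side of (1) is concave and sublinear in $v\ge0$, and for $\chi>0$ it is positive at $v=0$. Hence $v_s$ exists, is unique and depends continuously on $s$, and the slope there satisfies
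$$
\kappa_s=\int_0^sx^{2-\gamma}\cosh^{-2}(xv_s)\,dx<1.\tag{2}
$$

The profile of Theorem 1 tends to $m_{\rm RS}$ as $t\to\infty$. For $\lambda>0$, that of Theorem 2 tends to $m_{\rm RS}$ as $s\to\infty$. Linearizing (1) at $v_*$, where the limiting slope is $\gamma-2$, gives
$$
v_*-v_s\sim\frac{1-\chi}{(\gamma-2)(3-\gamma)}\;s^{-(\gamma-2)},\qquad s=\frac{\log t}\Theta .
$$
For $\gamma>5/2$ we have $M\ll\beta$, so the cue of Theorem 1 corresponds to $\lambda=0$. It produces no retrieval at the times $e^{s\Theta}$ with $s<s_c$.

## 4. Graph disorder and thermal noise

Let $D$ have the size-biased distribution $kP(k)/\langle k\rangle$. For $z\ge1$ and $y>0$,
$$
\mathbb P(D>z)\le Cz^{2-\gamma},\qquad \mathbb E[D;D\le z]\le Cz^{3-\gamma},\qquad \mathbb E[1\wedge yD]\le Cy^{\gamma-2}.\tag{3}
$$
As $N\to\infty$, a ball of fixed radius about a random vertex of given degree converges to a tree in which the other degrees are independent copies of $D$ [16]. For piecewise continuous $g$ with $|g(x,\xi)|\le C(1\wedge x)$, the law of large numbers and Riemann summation give
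$$
\frac1n\sum_ix_i\,g(x_i,\xi_i)\to\int_0^\infty x^{1-\gamma}\,\mathbb E_\xi g(x,\xi)\,dx.\tag{4}
$$
In particular, the empirical versions of $F_I$ converge uniformly on compact sets. So do their derivatives if $I$ is bounded.

Count time zero as an update of every neuron. Let $y_i(t)$ be the mean with which the current value $\sigma_i(t)$ was drawn, and put $\eta_i=\sigma_i-y_i$.

**Lemma 3.** *Condition on the disorder and the clocks. For any times $t_i$ and real numbers $g_i$ determined by these data,*
$$
\mathbb E\exp\sum_ig_i\eta_i(t_i)\le\exp\Big(\tfrac12\sum_ig_i^2\Big).
$$

*Proof.* When listed in the order of the updates that created them, the $\eta_i(t_i)$ are martingale differences. Each has conditional range of length 2, so Hoeffding's lemma applies. ∎

Let $\mathcal C$ be a set of vertices determined by the degrees, with total degree $V$. We can generate the graph by first pairing $L$ slots, and then placing the half-edges of $\mathcal C$ in their $V$ slots in an independent uniform order. The number of edges inside $\mathcal C$, loops included, depends only on the first stage. It equals $V^2/2L+o(N)$ as $N\to\infty$.

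**Lemma 4.** *Give each half-edge of $\mathcal C$ a prescribed label from a finite alphabet $\mathcal A$, and condition on the first stage. Any event concerning the labels of the slots has probability at most $(L+1)^{|\mathcal A|}$ times its probability for independent labels drawn from the empirical distribution.*

*Proof.* The actual labels are distributed as the independent ones conditioned on their counts. These counts are the most likely among at most $(L+1)^{|\mathcal A|}$ possibilities. ∎

## 5. Fast retrieval for γ < 5/2

We prove Theorem 1, so in this section $\beta^2K\to0$. Fix a large $R$, and let $\mathcal C=\{i:1/R<x_i\le R\}$ and $U=U_{(1/R,R]}$.

**Fields from inside $\mathcal C$.** We claim that
$$
\max_\sigma\sum_{i\in\mathcal C}\Big|\beta\sum_{j\in\mathcal C}J_{ij}\sigma_j-x_i\,\xi_i\cdot U(\sigma)\Big|=o(n).\tag{5}
$$
Fix $\sigma,\sigma'\in\{\pm1\}^{\mathcal C}$ and label the half-edges of $i$ by $(\xi_i\sigma_i,\xi_i\sigma'_i)$. Apart from $o(N)$ loops, $\beta\sum_{i,j\in\mathcal C}\sigma_i'J_{ij}\sigma_j$ is a sum over at most $C_RLM^2$ edges of terms bounded by $2\beta p$. For independent labels these terms are independent, with total mean $nU(\sigma')\cdot U(\sigma)+o(n)$.

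By Hoeffding's inequality, a deviation of $\delta n$ has probability at most $2e^{-c_R\delta^2n/\beta}$. There are at most $e^{C_Rn}$ pairs $(\sigma,\sigma')$. Lemma 4 and a union bound give (5).

**Polarization of the other neurons.** Let $\mathbb E'$ denote expectation at fixed disorder. Define
$$
z_j=\sup_t\mathbb E'|\tanh\beta H_j(t)|,\qquad b_j=\sup_t\mathbb E'|y_j(t)|.
$$
Conditioning on the last update shows that $b_j\le\varepsilon+z_j$. Suppose $j$ lies in a tree-like ball. We bound the field from its parent by $p$ and apply Lemma 3 to its children, which gives
$$
z_j\le1\wedge\beta p\Big(1+\sqrt{k_j}+\sum_{l\text{ child of }j}b_l\Big).
$$
Iterate this upwards from the bound $b_l\le1$ at depth $d$. The resulting bounds depend only on the subtrees below. If $\alpha_rM$ is the mean of the bound on $b_j$ after $r$ steps, then Jensen's inequality and (3) give
$$
\alpha_{r+1}M\le\varepsilon+\mathbb E[1\wedge2\beta p\sqrt D]+C(\beta M\alpha_r)^{\gamma-2}.
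$$
The middle term is $O(\beta^{2\gamma-4})=o(M)$. Therefore $\alpha_{r+1}\le C+C\alpha_r^{\gamma-2}$, and $\alpha_r\le C'$ after a number of steps that depends on $\beta$ but not on $N$.

Given $k_j$, the bound on $z_j$ thus has mean at most $1\wedge C(\beta\sqrt{k_j}+k_j/K)$. For a neighbour $j$ of the root, (3) now yields
$$
\mathbb E[z_j;\,j\notin\mathcal C]\le(\delta_R+o(1))M,\qquad\delta_R=C(R^{\gamma-3}+R^{2-\gamma}).\tag{6}
$$

**The flow.** Put $u(t)=v_0e^{-t}e_1+U(\sigma(t))$. For $i\in\mathcal C$, the part of $\beta H_i(t)$ coming from outside $\mathcal C$ has three contributions.

* The noises $\eta_j$ contribute $O(\beta\sqrt{k_i})=o(1)$ in mean, by Lemma 3.
* The means $y_j=\varepsilon\xi_j^1$ of the neighbours whose clocks have not yet rung contribute $x_i\xi_i^1v_0e^{-t}+o(1)$. This follows from the law of large numbers, since $\mathbb E[(\xi_i\cdot\xi_j)\xi_j^1\mid\xi_i]=\xi_i^1$.
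* The remaining means $y_j$ contribute at most $px_i\delta_R+o(1)$ in mean, by (6).

Together with (4) and (5) this gives, outside a set of disorders of probability $o(1)$,
$$
\mathbb E\,\frac1n\sum_{i\in\mathcal C}x_i\big|\tanh\beta H_i(t)-\tanh(x_i\,\xi_i\cdot u(t))\big|\le C\delta_R^{\gamma-2}+o(1),
$$
uniformly in $t$.

Apply Dynkin's formula to $U_I$ for $I\subset(1/R,R]$. The martingale part vanishes as $N\to\infty$, and $U_I(\sigma(0))=o(1)$. Hence, on bounded time intervals,
$$
U_I(\sigma(t))=\int_0^t\big[F_I(u(t'))-U_I(\sigma(t'))\big]dt'+\text{error},\tag{7}
$$
where the error vanishes uniformly in $t$, in probability, when we finally let $R\to\infty$.

Taking $I=(1/R,R]$ shows that $u$ solves $\dot u=F_{(0,\infty)}(u)-u$ with $u(0)=v_0e_1$, up to such an error, for as long as it stays bounded. Since $F_{(0,\infty)}(ve_1)=C_\gamma v^{\gamma-2}e_1$, the exact solution is $v(t)e_1$. Near this trajectory $|\xi\cdot u|$ is bounded below for all $\xi$, so $F_{(0,\infty)}$ is Lipschitz there. Gronwall's inequality, applied up to the exit time from this neighbourhood, gives $u(t)\to v(t)e_1$. Inserting this in (7) proves Theorem 1. ∎

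## 6. Freezing of hubs for γ > 5/2

From now on $5/2<\gamma<3$ and $\varepsilon/(\beta p)\to\lambda\in[0,\infty)$. For a neuron $h$ whose clock first rings at time $\tau$, define
$$
\sigma_h^\infty=\operatorname{sign}\big[\lambda\xi_h^1e^{-\tau}+\sigma_h(0)(1-e^{-\tau})\big].
$$
Thus $\sigma_h^\infty$ is wrong precisely when $\sigma_h(0)$ is wrong and $\tau>\log(1+\lambda)$. The variables $\xi_h^1\sigma_h^\infty$ are independent of one another and of the disorder, and their mean is $\chi+o(1)$.

**Proposition 5.** *Let $h$ be a random vertex of degree $k=k(\beta)$, where $\beta^2k\to\infty$, and fix $\delta_0>0$. Whp, $\sigma_h(t)=\sigma_h^\infty$ for all $\tau\le t\le\exp[(1-\delta_0)p\beta^2k/2]$.*

*Proof.* **Step 1: pruning the neighbourhood.** For a depth $d$, define
$$
a_d=1,\qquad z_r=\frac1{\beta a_{r+1}},\qquad a_r=\beta+z_r^{2-\gamma}\qquad(1\le r<d).
$$
If $a_{r+1}=O(\beta^e)$, then $a_r=O(\beta+\beta^{(1+e)(\gamma-2)})$. The map $e\mapsto(1+e)(\gamma-2)$ has the attracting fixed point $(\gamma-2)/(3-\gamma)>1$. We can therefore fix $d=d(\gamma)$ such that $a_2\le2\beta$ for small $\beta$. Then $z_r\le\beta^{-2}$ for all $r$, and $z_1^{2-\gamma}=o(\beta)$.

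Whp the ball of radius $d$ about $h$ is a tree. Write $r(l)$ for the distance from $l$ to $h$. Call $l\neq h$ *cut* if $r(l)=d$ or $k_l>z_{r(l)}$, and discard the descendants of cut vertices. Call a neighbour of $h$ *small* if its degree is at most $\beta^{-1/2}$. Call all remaining vertices other than $h$ *ordinary*, and give them the weights $w_l=\beta^{r(l)}\sqrt{k_l}\le1$. Set
$$
X=\sum_{l\text{ cut}}\beta^{r(l)-1}+\sum_{l\text{ ordinary}}w_l.
$$

Since $\mathbb E\sqrt D<\infty$, induction using (3) shows that a subtree rooted at level $r\ge2$ contributes at most $C\beta^{r-1}a_r$ to the mean of $X$. A subtree rooted at level one contributes at most
$$
Cz_1^{2-\gamma}+\beta\,\mathbb E[\sqrt D;D>\beta^{-1/2}]=o(\beta).
$$
Hence whp
$$
X=o(\beta k),\qquad\sum_jJ_{hj}^2=(p+o(1))k,\qquad\sum_jJ_{hj}\xi_j^1=(\xi_h^1+o(1))k.\tag{8}
$$
We condition on such a disorder, on $\sigma_h(0)$ and on the clock of $h$.

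**Step 2: the field on the hub.** Let $\bar\sigma$ be the trajectory that equals $\sigma_h(0)$ before $\tau$ and $\sigma_h^\infty$ afterwards. Put
$$
B(t)=\lambda\xi_h^1e^{-t}+\int_0^te^{-(t-t')}\bar\sigma(t')\,dt'.
$$
Fix $\delta>0$. We show that for every $t$, outside an event of probability $Ce^{-c_\delta\beta k}$, the following holds: if $\sigma_h=\bar\sigma$ before time $t$, then
$$
\Big|H_h(t)-\beta pkB(t)-\sum_jJ_{hj}\eta_j(t)\Big|\le C\delta\beta k.\tag{9}
$$

For a neighbour $j$ last updated at time $\tau_j$, let $y_j^0=\beta J_{hj}\bar\sigma(\tau_j)$ if $\tau_j>0$, and $y_j^0=\varepsilon\xi_j^1$ otherwise. These variables are independent and bounded by $C\beta$. By (8) and Hoeffding's inequality, $\sum_jJ_{hj}y_j^0$ lies within $\delta\beta k$ of $\beta pkB(t)$, except with probability $2e^{-c_\delta k}$. It remains to compare $y_j$ with $y_j^0$.

Assign the time $t_j=t$ to the neighbours of $h$. To each child $l$ of a vertex $j$, assign the time $t_l$ of the last update of $j$ in $[0,t_j]$. Evaluate every $y_l$ and $\eta_l$ at its assigned time, and let $W_j=\sum_{l\text{ child of }j}J_{jl}\eta_l$. For a vertex $j$ that is not cut,
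$$
|y_j|\le C\beta+\beta|W_j|+\beta p\sum_{l\text{ child of }j}|y_l|.
$$
For small $j$, expansion of the hyperbolic tangent gives the sharper relation
$$
y_j-y_j^0=\beta W_j\mathbf 1_{\tau_j>0}+O\Big(\beta^{3/2}+\beta\sum_{l\text{ child of }j}|y_l|\Big).
$$
We iterate down to the cut vertices, where $|y_l|\le1$. This bounds $|\sum_jJ_{hj}(y_j-y_j^0)|$ by
$$
\beta\Big|\sum_{j\text{ small}}J_{hj}W_j\mathbf 1_{\tau_j>0}\Big|+C\sum_{l\text{ ordinary}}w_l\frac{W_l^2}{k_l}+CX+C\beta^{3/2}k.
$$

The last two terms are $o(\beta k)$. By Lemma 3, the first exceeds $\delta\beta k$ with probability at most $2e^{-c_\delta\sqrt\beta\,k}$.

For the second term, note that different $W_l$ involve disjoint sets of noises. Linearize each square with an independent Gaussian variable and apply Lemma 3:
$$
\mathbb E\exp\sum_l\frac{w_lW_l^2}{4p^2k_l}\le\prod_l(1-w_l/2)^{-1/2}\le e^{X}.
$$
So the second term exceeds $\delta\beta k$ with probability at most $e^{-c_\delta\beta k}$. This proves (9).

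**Step 3: escape.** For $t\ge\tau$ we have
$$
\sigma_h^\infty B(t)=|B(\tau)|e^{-(t-\tau)}+1-e^{-(t-\tau)}.
$$
Let $q=1\wedge\sigma_h^\infty B(t)$. We use the inequality $(1+e^{2z})^{-1}\le e^{-qz}$, which holds for all real $z$. By (9) and Lemma 3, the probability that $\sigma_h$ first departs from $\bar\sigma$ at a given ring time $t$ is at most
$$
Ce^{-c_\delta\beta k}+\exp\big[-\beta^2k\,(pq^2/2-C\delta)\big].
$$

Since $B(\tau)\ne0$ almost surely, $q$ is bounded below by a constant with probability as close to one as we wish. The number of rings before $q$ exceeds $1-\delta_0/4$ is tight. Whp the total number of rings in the time interval considered is at most $2\exp[(1-\delta_0)p\beta^2k/2]$, where we may assume $\delta_0<1$. For $\delta$ small enough, a union bound over the rings completes the proof. ∎

## 7. Effective Hamiltonian of the hubs

Let $\ell=\log(1/\beta)$, and now take $R=\ell^2$. Define
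$$
\mathcal C=\{i:x_i>1/R\},\quad\Lambda=\mathcal C^c,\quad u=U_{(1/R,\infty)},\quad\omega=\frac V{LM},\quad\delta=R^{(\gamma-3)/2},
$$
where $V$ is the total degree of $\mathcal C$. Note that $\delta\to0$. We write $\lesssim$ for inequalities that hold up to a power of $\ell$. Thus $|\mathcal C|\lesssim n$ and $|u|\le\sqrt p\,\omega\lesssim1$.

We need a standard bound on influences. Consider the model on any subgraph, with arbitrary external fields. Let $\Gamma(j,l)$ be the sum of $(\beta p)^{\text{length}}$ over the self-avoiding paths from $j$ to $l$ in that subgraph. Then:

> Adding $g\sigma_l$ to the exponent of the Gibbs weight changes $\operatorname{artanh}\langle\sigma_j\rangle$ by at most $|g|\,\Gamma(j,l)$.

Indeed, the marginal at $j$ equals the root marginal on the tree of self-avoiding walks from $j$, with fixed spins at the leaves that close cycles [17]. Each step of the tree recursion has Lipschitz constant at most $|\tanh\beta J|$. In particular, $|\mathrm{Cov}(\sigma_j,\sigma_l)|\le\Gamma(j,l)$.

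Any $r$ prescribed edges are all present with probability at most $(6/L)^r$. Moreover, $\beta\sum_{j\in\Lambda}k_j^2/L\le CR^{\gamma-3}$ by (3). Thus, given the degrees,
$$
\text{each interior vertex in }\Lambda\text{ multiplies an expected path sum by at most }CR^{\gamma-3}.\tag{10}
$$

Write the marginal of $\pi$ on $\mathcal C$ as
$$
\pi_{\mathcal C}(\sigma)=\exp\big[\tfrac n2|u(\sigma)|^2+Q(\sigma)\big],
$$
and let $\Delta_hQ$ be the change of $Q$ when $\sigma_h$ is flipped.

**Proposition 6.** *Whp, for all $\sigma,\sigma'\in\{\pm1\}^{\mathcal C}$, with overlaps $u$ and $u'$,*
$$
|Q(\sigma)-Q(\sigma')|\le C\delta n\,(|u|+|u'|)\,|u-u'|+C\beta^{1/3}n,\tag{11}
$$
$$
\sum_{h\in\mathcal C}\big(|\Delta_hQ(\sigma)|-C\delta|u|x_h\big)_+\le\beta^{1/7}n.\tag{12}
$$

*Proof.* Label each half-edge of $h\in\mathcal C$ by $w=\xi_h\sigma_h$. An edge $e$ from $\mathcal C$ to $\Lambda$ has a label $w_e$ and an endpoint $j(e)\in\Lambda$. Up to a term independent of $\sigma$, we have $\log\pi_{\mathcal C}=G_0+G_1$, where
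$$
G_0=\beta\sum_{\text{edges inside }\mathcal C}w\cdot w',\qquad
G_1=\log\Big\langle\prod_e(1+\theta_e\sigma_{j(e)})\Big\rangle_\Lambda .
$$
Here $\theta_e=\tanh(\beta w_e\cdot\xi_{j(e)})$, and $\langle\cdot\rangle_\Lambda$ is the zero-field Gibbs average on $\Lambda$.

Take $\Gamma$ in the subgraph $\Lambda$, and put $\Gamma_e=\sum_{e'\ne e}\Gamma(j(e),j(e'))$. We have $\beta V^2/L=n\omega^2$, so (10) and Markov's inequality show that whp
$$
\beta^2\sum_e\Gamma_e\le\delta n\omega^2.\tag{13}
$$
This event depends only on the pairing of the slots, which we now fix.

When the factor of $e$ is removed, the magnetization at $j(e)$ is at most $1\wedge\beta p\Gamma_e$ in absolute value. Changing $w_e$ therefore changes $G_1$ by at most $C\beta(1\wedge\beta\Gamma_e)$. Changing a label on an internal edge changes $G_0$ by at most $C\beta$. By (13), the sum of the squares of all these bounds is $\lesssim\beta n$.

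For independent labels, the bounded differences inequality has two consequences:

* $G_0$ and $G_1$ lie within $\beta^{1/3}n$ of their means, except with probability $e^{-\beta^{-1/4}n}$;
* $0\le\log\mathbb Ee^{G_1}-\mathbb EG_1\lesssim\beta n$.

By Lemma 4 and a union bound, whp the first property holds for the actual labels, for all $\sigma$ at once.

The mean label is $u/\omega$. So $\mathbb EG_0=n|u|^2/2$, up to $o(N)$ as $N\to\infty$. Also $\log\mathbb Ee^{G_1}=g(f)$, where
$$
g(f)=\log\Big\langle\prod_e(1+f_e\sigma_{j(e)})\Big\rangle_\Lambda,\qquad f_e=\mathbb E\theta_e=\frac\beta\omega\,u\cdot\xi_{j(e)}+O(\beta^3).
$$
The influence bound gives $|\partial g/\partial f_e|\le C\|f\|_\infty\Gamma_e$. Integrating along the segment between the vectors $f$ of $\sigma$ and $\sigma'$, and using (13), proves (11).

For (12), the covariance bound and (13) imply
$$
\sum_{h\ne h'}\sup|\Delta_h\Delta_{h'}Q|\lesssim n.
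$$
Take any $S\subset\mathcal C$, and obtain $\sigma'$ by flipping each spin of $S$ independently with probability $\rho=\beta^{1/6}$. Then $\mathbb E[Q(\sigma')-Q(\sigma)]$ differs from $\rho\sum_S\Delta_hQ$ by $\lesssim\rho^2n$. We also have
$$
\mathbb E|u-u'|\le\frac{C\rho}n\sum_Sx_h,\qquad\mathbb E|u-u'|^2\lesssim\rho^2,
$$
where the second bound uses $\max_ik_i=o(N)$. Now (11) gives
$$
\Big|\sum_S\Delta_hQ\Big|-C\delta|u|\sum_Sx_h\lesssim\beta^{1/6}n.
$$
Apply this to the set where $\Delta_hQ>C\delta|u|x_h$ and to the set where $\Delta_hQ<-C\delta|u|x_h$. This proves (12). ∎

## 8. Thawing and slow retrieval

We first bound the relaxation time of a tree, with an exponent that matches Proposition 5. The recursion is in the spirit of [18]. For an Ising model on a finite tree $\mathsf T$, let $\tau(\mathsf T)$ be the least constant such that $\mathrm{Var}f\le\tau(\mathsf T)\sum_i\mathbb E\,\mathrm{Var}_if$ for all $f$ and all external fields. Here $\mathrm{Var}_i$ is the variance conditional on all spins other than $\sigma_i$.

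**Lemma 7.** *Let the root $o$ have subtrees $\mathsf T_j$, and put $S=\beta^2\sum_jJ_{oj}^2$. Then*
$$
\tau(\mathsf T)\le2e^{S/2+\sqrt S}\max\big(1,\max_j\tau(\mathsf T_j)\big).
$$

*Proof.* Let $P_\pm$ be the laws of the children given $\sigma_o=\pm1$, and let $P_0$ be their law when $o$ is removed. These are product measures. Since $(\log\cosh)''\le1$,
$$
\frac{\min(P_+,P_-)}{P_0}\ge\exp\Big[-\frac S2-\Big|\beta\sum_jJ_{oj}(\sigma_j-\mathbb E_0\sigma_j)\Big|\Big].
$$
Jensen's inequality gives $\sum\min(P_+,P_-)\ge e^{-S/2-\sqrt S}$.

Let $\varrho$ be the maximal correlation between $\sigma_o$ and the other spins, and let $q=\mathbb P(\sigma_o=1)$. Then
$$
1-\varrho^2=\sum\frac{P_+P_-}{qP_++(1-q)P_-}\ge\sum\min(P_+,P_-).
$$
Finally, $\mathrm{Var}f\le(1-\varrho)^{-1}[\mathbb E\,\mathrm{Var}_of+\mathbb E\,\mathrm{Var}(f\mid\sigma_o)]$, and the last variance tensorizes over the subtrees. ∎

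Fix the disorder, let $\mu_t$ be the law of $\sigma(t)$, and put $f_t=\mu_t/\pi$. We use the dissipation of relative entropy $\mathcal H$, as in [19, 20]:
$$
\mathcal H(\mu_0|\pi)\le CN,\qquad-\frac d{dt}\mathcal H(\mu_t|\pi)\ge4\sum_i\pi\big[\mathrm{Var}_i\sqrt{f_t}\big].
$$
For each $s>0$ we can therefore choose a time $t_s\in[e^{s\Theta},2e^{s\Theta}]$ at which
$$
\sum_i\pi\big[\mathrm{Var}_i\sqrt{f_{t_s}}\big]\le CNe^{-s\Theta}.\tag{14}
$$

Write $\mu=\mu_{t_s}$ and $f=f_{t_s}$. Split $\mathcal C$ into
$$
\mathcal T=\{i\in\mathcal C:x_i\le s-\ell^{-1/2}\},\qquad\mathcal F=\mathcal C\setminus\mathcal T,
$$
and split $u=u_{\mathcal T}+u_{\mathcal F}$ accordingly. By Proposition 5 and (4), under $\mu$,
$$
u_{\mathcal F}\to\chi\,\frac{s^{2-\gamma}}{\gamma-2}\,e_1.\tag{15}
$$

Let $\nu$ be the product measure on $\mathcal T$ with means $\xi_i^1\tanh(x_iv_s)$. For $\zeta\in\{\pm1\}^{\mathcal F}$, define $\hat\nu_\zeta$ by setting $\sigma_{\mathcal F}=\zeta$, drawing $\sigma_{\mathcal T}$ from $\nu$, and drawing $\sigma_\Lambda$ from $\pi(\cdot\mid\sigma_{\mathcal C})$.

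**Proposition 8.** *Under $\mu$ we have $u=F_{(0,s]}(u)+u_{\mathcal F}+o(1)$. If in addition $u\to v_se_1$ under $\mu$, then*
$$
\mathbb E_\mu\,\mathcal H\big(\mu(\cdot\mid\sigma_{\mathcal F})\,\big|\,\hat\nu_{\sigma_{\mathcal F}}\big)=o(n).\tag{16}
$$

*Proof.* Call a quantity *negligible* if, for every fixed $q$, it is whp at most $N\beta^q$. Negligible quantities are $o(n)$.

**Step 1: local equilibrium.** Let $d=\lceil\ell\rceil$. For $i\in\mathcal T\cup\Lambda$, let $B_i$ consist of $i$ and the vertices of $\Lambda$ that can be reached from $i$ in at most $d$ steps through $\Lambda$. Each vertex lies in at most $K^{d+1}=e^{O(\ell^2)}$ of these blocks.

Apart from a negligible number of exceptions, $B_i$ is a tree and
$$
\tfrac12\beta^2\sum_jJ_{ij}^2\le(x_i+\tfrac14\ell^{-1/2})\Theta.
$$
This follows from local convergence and Hoeffding's inequality. In Lemma 7, the levels below the root contribute a total exponent $O(d\beta^2K/R)=O(\Theta/\ell)$. So $B_i$ and all its subsets have relaxation time at most $\exp[(s-\tfrac12\ell^{-1/2})\Theta]$.

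For any block $B$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_\mu\big\|\mu(\cdot\mid\sigma_{B^c})-\pi(\cdot\mid\sigma_{B^c})\big\|_{\rm TV}\le C\big(\pi[\mathrm{Var}_B\sqrt f]\big)^{1/2}.
$$
Choose any subsets $B_i'\subset B_i$ containing $i$. Since $\Theta$ grows as a power of $1/\beta$, (14) shows that the sum of these distances over the blocks $B_i'$ is negligible.

Next consider how the $\pi$-conditional law of $\sigma_i$, given the spins outside $B_i'$, depends on the spins of $\Lambda\setminus B_i$. The influence bound controls this by a sum over paths of length greater than $d$. By (10), the total over $i$ has mean at most $CL(CR^{\gamma-3})^d$, which is also negligible.

Let $S_i$ be any set with $\mathcal C\setminus\{i\}\subset S_i$ and $i\notin S_i$. Take $B_i'=B_i\setminus S_i$, and average over the spins outside $B_i\cup S_i$. We conclude that
$$
\sum_{i\in\mathcal T\cup\Lambda}\mathbb E_\mu\big|\mathbb E_\mu[\sigma_i\mid\sigma_{S_i}]-\mathbb E_\pi[\sigma_i\mid\sigma_{S_i}]\big|\quad\text{is negligible.}\tag{17}
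$$

**Step 2: the order parameter equation.** For $i\in\mathcal T$ put $m_i=\mathbb E_\mu[\sigma_i\mid\sigma_{\mathcal C\setminus i}]$. By (12) and (17),
$$
|m_i-\tanh(x_i\,\xi_i\cdot u)|\le C\delta|u|x_i+r_i,\qquad\mathbb E_\mu\sum_{\mathcal T}r_i\le C\beta^{1/7}n,\tag{18}
$$
with $0\le r_i\le2$. Following an argument of Chatterjee [21], let
$$
Y=\frac1n\sum_{\mathcal T}x_i\xi_i\big[\sigma_i-\tanh(x_i\,\xi_i\cdot u)\big].
$$
At fixed $\beta$, one flip in $\mathcal T$ changes $Y$ by $O(1/N)$. We may therefore replace $\sigma_i$ by $m_i$ in one factor of $\mathbb E_\mu|Y|^2$, at a cost that vanishes as $N\to\infty$. Since $\sum_{\mathcal T}x_i^2\le Cn$ and $|Y|\lesssim1$, (18) gives
$$
\mathbb E_\mu|Y|^2\le C\delta\,\mathbb E_\mu\big[|u||Y|\big]+o(1).
$$
Splitting the sum at a small fixed value of $x_i$ shows that
$$
\Big|\frac1n\sum_{\mathcal T}x_i\xi_i\tanh(x_i\,\xi_i\cdot u)\Big|\le C+\frac{|u|}2 .
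$$
Hence $|u|\le C+2|Y|$, and so $\mathbb E_\mu|Y|^2=o(1)$. With (4), this proves the first assertion. It also shows that convergence of $u$ in probability implies convergence in mean square.

**Step 3: entropy.** By the chain rule, the left-hand side of (16) is a sum of contributions from $\mathcal T$ and from $\Lambda$.

Conditioning reduces entropy, so the contribution of $\mathcal T$ is at most the sum of the single-spin relative entropies given $\sigma_{\mathcal C\setminus i}$. The means of $\nu$ are bounded away from $\pm1$, so this sum is at most
$$
C\sum_{\mathcal T}\mathbb E_\mu\big(m_i-\xi_i^1\tanh(x_iv_s)\big)^2.
$$
By (18) and $\mathbb E_\mu|u-v_se_1|^2=o(1)$, this is $o(n)$.

For $\Lambda$, order its vertices and let $S_i$ consist of $\mathcal C$ and the predecessors of $i$. The conditional log-odds under $\pi$ are at most $2\beta pK$ in absolute value. Each single-spin relative entropy in the chain rule is therefore at most $CK$ times the square root of the difference of the conditional means. By (17) and Cauchy–Schwarz, their sum is negligible. ∎

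The order parameter equation may have several solutions. The next proposition prevents the network from jumping between them.

Restrict $s$ to a compact subinterval of $(0,\infty)$, or of $(0,s_c)$ if $\lambda=0$. The derivative of $F_{(0,s]}$ at $v_se_1$ is $\kappa_s$ times the identity. By (2) there are $\kappa<1$ and $r_0>0$, uniform in $s$, such that
$$
\|DF_{(0,s']}(u)\|\le\kappa\quad\text{whenever }|u-v_se_1|\le r_0\text{ and }|s'-s|\le r_0.\tag{19}
$$

**Proposition 9.** *For every sufficiently small $r>0$ there is $b>0$, uniform in $s$, with the following property. Suppose that (16) holds, and let $E$ be a set of configurations on $\mathcal T$ with $\nu(E)\le e^{-nr^2}$. Then whp, throughout the time interval $[t_s,2e^{(s+b)\Theta}]$, we have $|u-v_se_1|<r$ and $\sigma_{\mathcal T}\notin E$.*

*Proof.* Condition on $\zeta=\sigma_{\mathcal F}(t_s)$, which we may assume satisfies (15). For small $\rho>0$ put
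$$
\mathcal N=\Big\{\sigma:\ \sum_{\mathcal F}x_i\mathbf 1_{\sigma_i\ne\zeta_i}\le\rho n\Big\}.
$$
Since $|\mathcal F|\le Cn$ and $x_i\ge s/2$ on $\mathcal F$, this set allows at most $e^{n\psi(\rho)}$ values of $\sigma_{\mathcal F}$, where $\psi(\rho)\to0$ as $\rho\to0$.

The vertices of $\mathcal F$ with $x_i\le s+2b$ have total weight $\sum x_i\le(Cb+o(1))n$. By Proposition 5, the other vertices of $\mathcal F$ that flip during the time interval have total weight $o(n)$. If $b$ is small compared with $\rho$, the process therefore stays in $\mathcal N$ whp.

Now $\nu(\sigma_{\mathcal T})\propto\exp(nv_se_1\cdot u_{\mathcal T})$. By (11), there is a constant $Z$ such that, on $\mathcal N\cap\{|u-v_se_1|\le2r\}$,
$$
Z\pi_{\mathcal C}(\sigma)=\nu(\sigma_{\mathcal T})\exp\Big[\frac n2|u-v_se_1|^2+O(\rho n)+o(n)\Big].\tag{20}
$$
The term $O(\rho n)$ is absent when $\sigma_{\mathcal F}=\zeta$.

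By (1), we have $\mathbb E_\nu u_{\mathcal T}+u_{\mathcal F}(\zeta)\to v_se_1$. The Hessian of $g\mapsto n^{-1}\log\mathbb E_\nu e^{ng\cdot u_{\mathcal T}}$ converges to $DF_{(0,s]}(v_se_1+g)$. Fix $\kappa'\in(\kappa,1)$. Then (19) and Chernoff's bound over a finite net of directions give, for small $r'$,
$$
\nu\big(|u_{\mathcal T}-\mathbb E_\nu u_{\mathcal T}|\ge r'\big)\le Ce^{-nr'^2/2\kappa'}.\tag{21}
$$

A single flip changes $u$ by $o(1)$. Let $\mathcal B$ be the set of $\sigma\in\mathcal N$ for which either

* $|u-v_se_1|$ is at least $r$ and exceeds $r$ by at most one such jump, or
* $|u-v_se_1|<r$ and $\sigma_{\mathcal T}\in E$.

If $\rho$ is small enough in terms of $r$, then (20) and (21) give $Z\pi(\mathcal B)\le e^{-cnr^2}$.

On $\{|u-v_se_1|<r\}$ we have $\hat\nu_\zeta\le Ze^{o(n)}\pi$, by (20). The stationary process visits $\mathcal B$ within a time $t$ with probability at most $(1+Nt)\pi(\mathcal B)$. Our time interval has a length bounded independently of $N$, whereas $n$ is proportional to $N$. So the process started from $\hat\nu_\zeta$ either starts outside the ball of radius $r$ or visits $\mathcal B$ with probability at most $e^{-c'n}$.

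Finally, we use the entropy inequality $P(G)\le(\mathcal H(P|P')+\log2)/\log(1/P'(G))$ for the two path laws. By (16), the same event has probability $o(1)$ for the process started from $\mu$. ∎

*Proof of Theorem 2.* We first show that $u\to v_se_1$ at time $t_s$. If $s<s_c$, then
$$
\|DF_{(0,s]}\|\le\frac{s^{3-\gamma}}{3-\gamma}<1
$$
everywhere, so the claim follows from (15) and Proposition 8.

Suppose the claim holds at $s$. Then (16) holds at $s$. For $s<s'\le s+b$, Proposition 9 shows that whp $|u-v_se_1|<r$ at time $t_{s'}$. At that time $u$ also solves the order parameter equation for $s'$, up to $o(1)$. By (19) and the continuity of $v_s$, for small $r$ and $b$ this forces $u\to v_{s'}e_1$. If $\lambda>0$, finitely many such steps reach any given value of $s$.

It remains to identify the profile at the exact time $e^{s\Theta}$. Fix a compact interval $I$ and a tolerance $\epsilon>0$. Apply Proposition 9 at level $s-b$. Let $E$ be the event that the contribution of $\mathcal T$ to $U_I$ differs from its $\nu$-mean by more than $\epsilon$. Hoeffding's inequality gives $\nu(E)\le e^{-nr^2}$ for small $r$.

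The neurons in $\mathcal T$ thus contribute according to the profile $\tanh(xv_{s-b})$, up to an error $\epsilon$. By Proposition 5, those with $x_i>s+b$ contribute according to the profile $\chi$. The remaining neurons contribute $O(b)$. Letting $b\to0$ and then $\epsilon\to0$ completes the proof. ∎

## 9. Conclusions

In the limit $N\to\infty$ followed by $T\to\infty$, and for the cues of Theorems 1 and 2 (with $\lambda>0$), the hubs of a scale-free Hopfield network do approach the retrieval profile predicted in [5], for any fixed number of patterns. Whether this is useful for recall depends on a threshold that does not appear in the RS phase diagram.

For $\gamma<5/2$ the collective field dominates, and a bounded number of updates per neuron achieves any given accuracy. For $\gamma>5/2$ a hub of degree $k\asymp K$ is held in its early state by the reaction of its neighbours, for a time $\exp[(1+o(1))pk/2T^2]$. The network is then described by equilibrium equations in which all neurons above a slowly moving degree cutoff are clamped.

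Our results concern the neurons of degree of order $K$, and they are asymptotic in $T$. They do not cover the boundary cases $\gamma=5/2$ and $\gamma=3$, a number of patterns growing with $T$, or the selection of a pattern beyond $s_c$ when $\lambda=0$.
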